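# An Asymptotically Sharp Uncertainty Threshold for Strategic Bargaining and Proportional Fairness in Wireless Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a broad class of interference functions, Boche and Schubert showed that the coupling pattern decides whether there is a unique proportionally fair operating point, and that this point is the Nash bargaining solution. We determine how far this carries over to users who actually negotiate. We study stationary equilibria of the random-proposer unanimity game on the signal-to-interference ratio (SIR) region of $K$ irreducibly coupled users. For linear interference, the combinatorial criteria carry over exactly. For worst-case interference, with coupling coefficients uncertain by a factor $\kappa$, there is a threshold at $\kappa=1+(1+o(1))/K$. If $\kappa\le 1+1/K$, then a unique proportionally fair point guarantees an equilibrium, and in the limit of patient users every equilibrium retains at least $1/e$ of the optimal geometric-mean SIR. For all large $K$, we construct systems with $\kappa=1+(1+o(1))/K$ that have a unique proportionally fair point but no equilibrium, or only an arbitrarily inefficient one. The threshold for efficiency is the same under noise and a sum-power constraint.**

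***Index Terms*—Dependency matrix, Nash bargaining, proportional fairness, stationary equilibrium, worst-case interference.**

## I. Introduction

Users who share a wireless channel have to settle on one point of their feasible SIR region. This region is typically neither convex nor bounded, so classical bargaining theory does not apply to it. Boche and Schubert [1] overcame this obstacle by working with logarithmic convexity. They proved that, under suitable assumptions, existence and uniqueness of the proportionally fair point depend only on who interferes with whom. They also identified this point as the Nash bargaining solution. Power constraints were added in [2], and the axiomatic theory of log-convex problems was developed further in [3].

These results describe the choice of an arbitrator. For a decentralized system, one would like the stronger statement that self-interested users reach the same point by exchanging offers, under the same combinatorial condition.

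In this paper, we find the limit of such a strengthening. It holds for linear interference functions. For the worst-case interference functions of [1, Example 2], it survives in approximate form up to a relative uncertainty of $1/K$. Just beyond this value it fails completely.

We first describe the model and the relevant earlier work.

### A. Proportional Fairness and the Dependency Matrix

The users are indexed by $\mathcal K=\{1,\dots,K\}$, where $K\ge2$. Inequalities between vectors or matrices hold entrywise, $\circ$ is the entrywise product, and $\rho$ is the spectral radius. The $k$th unit vector is $e_k$.

For a power vector $p>0$, user $k$ experiences the worst-case interference
$$\mathcal I_k(p)=\max_{c\in\mathcal V_k}c^Tp, \tag{1}$$
where $\mathcal V_k\subset\mathbb R_+^K$ is nonempty and compact. Let $\mathcal V$ be the set of all matrices whose $k$th row belongs to $\mathcal V_k$ for every $k$.

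*Definition 1:* Let $\kappa\ge1$. The functions (1) form a *$\kappa$-system* if there is an irreducible matrix $\underline V\ge0$ such that
$$\underline V\le V\le\kappa\underline V\quad\text{for all }V\in\mathcal V .$$
The *dependency matrix* $D$ is the zero-one pattern of $\underline V$. The case $\kappa=1$ is linear interference.

As in [1], the SIR region is $\mathcal S=\{\gamma>0: C(\gamma)\le1\}$, where
$$C(\gamma)=\inf_{p>0}\max_{k}\frac{\gamma_k\mathcal I_k(p)}{p_k}.$$
We write $\Pi(\gamma)=\prod_k\gamma_k$ for the Nash product and $\Pi^*=\sup_{\mathcal S}\Pi$. A maximizer is called *proportionally fair*. If $\Pi^*<\infty$, the *efficiency* of a point $\gamma\in\mathcal S$ is its geometric-mean SIR relative to the optimum,
$$E(\gamma)=\big(\Pi(\gamma)/\Pi^*\big)^{1/K}.$$

The functions of a $\kappa$-system are strictly monotonic and strictly log-convex in the sense of [1], where strictness is understood up to scaling on the dependency set. They also satisfy condition (34) of [1]. Therefore, [1, Theorems 3, 5, and 7] give the following.

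- $\Pi^*$ is finite if and only if some row permutation gives $D$ a positive diagonal.
- $\Pi^*$ is attained if and only if $D$ has *total support*, i.e., $D$ is the pattern of a doubly stochastic matrix.
- There is exactly one proportionally fair point if and only if $D$ is *fully indecomposable*, i.e., $D$ has total support and its bipartite graph of rows and columns is connected.

The last two conditions are classical reformulations of the block forms used in [1]; see [4], [5]. We will also need the fact that every submatrix of order $K-1$ of a fully indecomposable matrix can be permuted to have a positive diagonal [4, Ch. 4].

### B. Strategic Bargaining

We use the standard random-proposer game with parameter $\delta\in(0,1)$. In each round, a uniformly drawn user proposes a point of $\mathcal S$, and the others answer in a fixed order. If all accept, the point is implemented. Otherwise, a new round starts with probability $\delta$, and with probability $1-\delta$ the game ends with all payoffs zero. Each user maximizes its expected SIR.

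We consider subgame perfect equilibria with finite expected payoffs that are *stationary*, meaning that behavior does not depend on earlier rounds. Mixed strategies are allowed.

The program of supporting the Nash solution by a noncooperative game goes back to [6], [7]. On smooth bounded convex sets, stationary equilibria approach the Nash solution as $\delta\to1$ [8], [9]. Existence holds without convexity if the individually rational payoffs are bounded [10], and uniqueness is known under a contraction condition [11]. With three or more players, a kink in the boundary can destroy convergence to the Nash solution [12], [13]. Pure stationary equilibria can fail to exist for protocols in which the next proposer depends on who rejected [14]. Alternating offers on the two-user interference channel were analyzed in [15].

The examples in [12], [13] are the closest predecessors of our construction, which also exploits kinks. They concern bounded convex sets, on which equilibria exist and their inefficiency is bounded for fixed $K$ and $\delta$ (see Remark 1). We are not aware of earlier results that relate equilibria to the dependency matrix, or that quantify how large a kink can be tolerated.

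### C. Problem Formulation and Contributions

We address three questions.

1) *Existence:* Does a unique proportionally fair point guarantee an equilibrium?
2) *Efficiency:* Is the Nash product of an equilibrium comparable to $\Pi^*$?
3) *Boundedness:* Does the existence of an equilibrium imply $\Pi^*<\infty$?

Throughout, we put
$$\tau=1+K(1-\delta)/\delta ,$$
so $\tau\downarrow1$ as $\delta\uparrow1$. Section II reduces the game to $K$ equations.

Section III treats linear interference. For every $\delta$, an equilibrium exists exactly if $D$ has total support, and its payoffs are unique exactly if $D$ is fully indecomposable. Neither equivalence extends to any $\kappa>1$.

Section IV answers all three questions affirmatively for $\kappa$-systems with $\kappa<K/(K-1)$. For $\kappa\le1+1/K$, the efficiency exceeds $1/(e\tau)$, whatever the coupling strengths.

Section V contains the main result. For all large $K$, the three answers are negative for some
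$$\kappa=1+\frac1K\Big(1+O\Big(\frac{\log\log K}{\log K}\Big)\Big).$$
The counterexamples have no self-interference, and each of them works for all $\delta$ at once.

## II. Equilibria on the Feasible SIR Set

We begin with a known property of matrix families with independently chosen rows (see, e.g., [16]). Let $\Gamma=\operatorname{diag}(\gamma)$.

*Lemma 1:* In a $\kappa$-system, for every $\gamma>0$ the equation $\gamma\circ\mathcal I(p)=\lambda p$ has a solution with $p>0$. Every such solution satisfies
$$\lambda=C(\gamma)=\max_{V\in\mathcal V}\rho(\Gamma V). \tag{2}$$

*Proof:* Let $V$ maximize $\rho(\Gamma V)$, and let $p>0$ be the Perron vector of $\Gamma V$. If some row of $V$ did not attain the maximum (1) at $p$, then exchanging this row would strictly increase the spectral radius, by irreducibility. Hence $p$ is a solution.

For an arbitrary solution, $C(\gamma)\le\lambda$ by definition. Moreover, $\lambda=\rho(\Gamma V)$ for a matrix $V$ that attains the maxima at $p$. Finally, $\rho(\Gamma V)\le C(\gamma)$ for all $V\in\mathcal V$, by the Collatz–Wielandt inequality. ■

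By (2), the function $C$ is strictly increasing in each component and extends continuously to $\mathbb R_+^K$. It tends to infinity with each component, because every user lies on a cycle of the directed graph of $D$.

For a vector $a$, let $a^{[k]}$ be the vector obtained by multiplying the $k$th component by $\tau$.

*Lemma 2:* A vector $u$ is the expected payoff of a stationary subgame perfect equilibrium if and only if $a=\delta u$ is positive and
$$C\big(a^{[k]}\big)=1\quad\text{for all }k\in\mathcal K. \tag{3}$$
In such an equilibrium, user $k$ proposes $a^{[k]}$, and the proposal is accepted.

*Proof:* This is standard for bounded sets [8], [10]. The Appendix verifies it for $\mathcal S$. ■

From now on, an *equilibrium* is a vector $a>0$ satisfying (3), and the points $a^{[k]}$ are its *agreements*. Note that $C(a)<1$ and $\Pi(a^{[k]})=\tau\Pi(a)$.

The next lemma replaces the compactness that $\mathcal S$ lacks. For $\gamma\in\mathcal S$, take $p$ from Lemma 1 and define
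$$M_{kl}=\gamma_k\underline V_{kl}\,p_l/p_k. \tag{4}$$

*Lemma 3:* Let $D$ have total support, and let $\gamma\in\mathcal S$ satisfy $\Pi(\gamma)\ge c>0$. Then the nonzero entries of $M$ lie in an interval $[c',1]$ with $c'>0$. If $D$ is fully indecomposable, then $\gamma$ lies in a compact subset of $\mathbb R_{++}^K$. Both $c'$ and this subset depend only on $c$ and $\underline V$.

*Proof:* The row sums of $M$ are at most one. If $B$ is doubly stochastic with pattern $D$, then
$$\prod_{D_{kl}=1}M_{kl}^{B_{kl}}=\Pi(\gamma)\prod_{D_{kl}=1}\underline V_{kl}^{B_{kl}}. \tag{5}$$
Each factor on the left is at most one, so each is bounded below.

Now let $D$ be fully indecomposable. For $\mathcal J=\mathcal K$ and for each $\mathcal J=\mathcal K\setminus\{k\}$, there is a permutation $\sigma$ of $\mathcal J$ with $D_{j\sigma(j)}=1$ for all $j\in\mathcal J$. Thus
$$\prod_{j\in\mathcal J}\gamma_j=\prod_{j\in\mathcal J}M_{j\sigma(j)}/\underline V_{j\sigma(j)}$$
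is bounded above and away from zero. Each $\gamma_k$ is a quotient of two such products. ■

## III. Linear Interference Functions

### A. Existence and Uniqueness of an Equilibrium

For linear interference, the equations (3) are the optimality conditions of proportional fairness with a logarithmic barrier.

*Theorem 1:* Let $\mathcal I(p)=Vp$ with $V\ge0$ irreducible, and let $\delta\in(0,1)$. The equilibria are exactly the maximizers of
$$\Psi(\gamma)=\log\Pi(\gamma)+(\tau-1)\log\det(I-\Gamma V)$$
over $\{\gamma>0:C(\gamma)<1\}$. An equilibrium exists if and only if $D$ has total support. There is exactly one if and only if $D$ is fully indecomposable.

*Proof:* Let $C(\gamma)<1$. Put $A=\Gamma V$, $G=(I-A)^{-1}>0$, and $Y_{kl}=(\tau-1)A_{kl}G_{lk}$. Since $AG=GA$, the $k$th row and the $k$th column of $Y$ have the same sum $r_k=(\tau-1)[AG]_{kk}$.

Multiplying $\gamma_k$ by $t$ changes the determinant to
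$$\det(I-A)\,\big(1-(t-1)[AG]_{kk}\big). \tag{6}$$
There is a unique $t>1$ at which $C$ reaches one. The determinant vanishes there, so this $t$ is the unique zero of (6). Hence $\gamma$ is an equilibrium if and only if $r_k=1$ for all $k$. By (6), we also have $\partial\Psi/\partial\log\gamma_k=1-r_k$.

In the variable $q=\log\gamma$, the domain of $\Psi$ is open and convex [1, Example 4]. The classical expansion
$$-\log\det(I-A)=\sum_{n\ge1}\frac{\operatorname{tr}A^n}{n} \tag{7}$$
is a positive combination of exponentials of linear forms in $q$, one for each closed walk. So $\Psi$ is concave in $q$, and its stationary points are its maximizers. This proves the first claim.

If an equilibrium exists, then $Y$ is doubly stochastic with pattern $D$. Conversely, let $D$ have total support, and take a maximizing sequence for $\Psi$. Since (7) is nonnegative, $\Pi$ stays away from zero along this sequence. By Lemma 3, the matrices (4) have a limit point $M^*$ with pattern $D$.

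The matrices $\operatorname{diag}(x)V\operatorname{diag}(y)$, with $x,y>0$, form an affine subspace in the logarithms of their nonzero entries. So $M^*$ is of this form, and it is similar to $\Gamma^*V$ with $\gamma^*=x\circ y$. By (5) and by similarity, the Nash product, the determinant, and the spectral radius converge along a subsequence to their values at $\gamma^*$. The limiting determinant is nonzero because the sequence is maximizing. Thus $C(\gamma^*)<1$, and $\gamma^*$ is a maximizer.

Next, let $D$ be fully indecomposable, and let $q$ and $q+d$ be maximizers. Every term of (7) must be affine on the segment between them, so $d$ sums to zero over every cycle of $D$. The permutations used in Lemma 3 partition $\mathcal K$, and also $\mathcal K\setminus\{k\}$, into cycles. Hence $d_k=0$ for each $k$.

Finally, suppose that $D$ has total support but a disconnected bipartite graph. Let $\mathcal R$ and $\mathcal C$ be the rows and columns of one component. Irreducibility gives $\mathcal R\ne\mathcal C$. Multiplying the powers in $\mathcal C$ by $t>0$ multiplies the interference in $\mathcal R$ by $t$ and leaves the remaining interference unchanged. So the nontrivial scaling $\gamma_k\mapsto t^{1_{\mathcal C}(k)-1_{\mathcal R}(k)}\gamma_k$ preserves $C$, and it maps equilibria to equilibria. ■

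### B. Arbitrarily Small Uncertainty

Theorem 1 cannot be extended as it stands. For $m$ arguments, define
$$N(x_1,\dots,x_m)=\sum_i x_i+(\kappa-1)\max_i x_i .$$
This is the worst-case interference when one of $m$ sources, not known in advance, is amplified by $\kappa$.

*Lemma 4:* Let $x>0$ and $r>1$. The value of $N$ after multiplying $x_i$ by $r$ is independent of $i$ if and only if all $x_i$ are equal. In this case, $N$ grows by the factor
$$1+\frac{r-1}{1+(m-1)/\kappa}.$$

*Proof:* The new value is $\sum_jx_j+(r-1)x_i+(\kappa-1)\max\{\max_jx_j,\,rx_i\}$. It is strictly larger for an index $i$ with larger $x_i$. If all arguments equal $s$, then $N=(m-1+\kappa)s$ grows by $(r-1)\kappa s$. ■

In other words, $m$ users behind the function $N$ bargain as if there were only $1+(m-1)/\kappa$ of them. In the following examples, $\kappa>1$ is arbitrary, and the boundary of $\mathcal S$ is found by solving $p=\gamma\circ\mathcal I(p)$.

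*Example 1:* Let $\mathcal I_1=\mathcal I_2=N(p_3,p_4)$ and $\mathcal I_3=\mathcal I_4=p_1+p_2$. Then $D$ has total support, and the boundary is $(\gamma_1+\gamma_2)N(\gamma_3,\gamma_4)=1$. By Lemma 4, an equilibrium would require $2=1+1/\kappa$, so there is none.

Now let $\mathcal I_1=\mathcal I_2=p_3+p_4$ and $\mathcal I_3=\mathcal I_4=N(p_1,p_2)+p_3+p_4$. Then $D$ does not have total support. The boundary is $(1+N(\gamma_1,\gamma_2))(\gamma_3+\gamma_4)=1$, and there is an equilibrium with $a_1=a_2=1/(\kappa-1)$ and $a_3=a_4$.

*Example 2:* Let $K=4$, and let $\delta$ be so close to one that $t=\tau-1$ satisfies $1-3t\ge1/\kappa$. Let every $\mathcal V_k$ consist of the rows of
$$\begin{bmatrix}1&1-3t&1-t&1-t\\1-3t&1&1-t&1-t\\1-t&1-t&1&1-3t\\1-t&1-t&1-3t&1\end{bmatrix}.$$
Then $D$ is fully indecomposable and $C(\gamma)=\mathcal I_1(\gamma)$. Take $a=(x,x,y,y)$. For $x=y$, and hence for $x/y$ near one, row $k$ is the only maximizer at $a^{[k]}$. This gives $C(a^{[k]})=2(1-t)(x+y)$ for all $k$, so there is a continuum of equilibria.

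## IV. Existence and Efficiency Below the Threshold

Despite these examples, a robust part of Theorem 1 remains. We need two lemmas. The first is a capacity bound of the type proved by Gurvits, Klein, and Leake [17]. We give a direct proof of the form used here.

*Lemma 5:* Let $0\le\epsilon<1/K$. Let $X\ge0$ be a $K\times K$ matrix with row sums at most $1$ and column sums at least $1-\epsilon$. Then, for all $y>0$,
$$\Pi(Xy)\ge\Pi(y)\prod_{j=1}^K(1-j\epsilon).$$

*Proof:* Permute rows and columns so that both $y$ and $u=Xy$ are nonincreasing. Put $w_l=(1-l\epsilon)y_l$. For $n\ge j$,
$$\sum_{l\le n}\sum_{k\ge j}X_{kl}\ge n(1-\epsilon)-(j-1)\ge\sum_{l=j}^n(1-l\epsilon).$$
For $n<j$, the left side is nonnegative. Summation by parts against $y$ gives $\sum_{k\ge j}u_k\ge\sum_{k\ge j}w_k$ for every $j$. In particular, $u>0$. Since $1/u_k$ is nondecreasing, a second summation by parts gives
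$$\sum_k\log\frac{u_k}{w_k}\ge\sum_k\frac{u_k-w_k}{u_k}\ge0. \qquad ■$$

The second lemma concerns the functions
$$\mathcal I_k^\eta(p)=\mathcal I_k(p)+\eta\|p\|_1,\qquad\eta>0. \tag{8}$$
They again form a $\kappa$-system. Its SIR region is contained in $\mathcal S$ and grows as $\eta$ decreases. In particular, its optimal Nash product stays away from zero as $\eta\to0$.

*Lemma 6:* Fix $\delta$. The system (8) has an equilibrium for every $\eta>0$. Suppose that $D$ is fully indecomposable and that, along some sequence $\eta\to0$, there are equilibria $a^\eta$ with $\Pi(a^\eta)\ge c>0$. Then the original system has an equilibrium.

*Proof:* Let $C^\eta$ be the function (2) for the system (8). On the probability simplex, define the closed sets
$$\mathcal F_k=\{x: C^\eta(x^{[k]})=\max_jC^\eta(x^{[j]})\}.$$
All coupling matrices of (8) are positive. So $C^\eta(x^{[k]})>C^\eta(x)$ if $x_k>0$, whereas equality holds if $x_k=0$. Thus every $x$ belongs to some $\mathcal F_k$, and $x\in\mathcal F_k$ implies $x_k>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets have a common point. This point is positive, and a multiple of it satisfies (3).

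For the second claim, Lemma 3 gives a limit point $a>0$ of the vectors $a^\eta\in\mathcal S$. By (2), $C^\eta(\gamma)$ is jointly continuous in $\eta\ge0$ and $\gamma$. Hence $a$ satisfies (3). ■

*Theorem 2:* Consider a $\kappa$-system with $\kappa<K/(K-1)$, and put $\epsilon=1-1/\kappa$. For every $\delta\in(0,1)$, the following hold.

1) Every equilibrium $a$ satisfies
$$\Pi(a)\ge\tau^{-K}\,\Pi^*\prod_{j=1}^K(1-j\epsilon). \tag{9}$$
In particular, there is no equilibrium if $\Pi^*=\infty$.
2) If $\kappa\le1+1/K$, then every equilibrium, and each of its agreements, has efficiency greater than $1/(e\tau)$.
3) If $D$ is fully indecomposable, then an equilibrium exists.

*Proof:* Let $a$ be an equilibrium. Different agreements may have different worst-case matrices. We combine all $K$ agreements into a single matrix that is almost doubly stochastic.

By Lemma 1, there are power vectors $p^k>0$ with $a^{[k]}\circ\mathcal I(p^k)=p^k$ and $p^k_k=1$. With $\beta=1-1/\tau$, this reads
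$$a\circ\mathcal I(p^k)=p^k-\beta e_k. \tag{10}$$
Define
$$X_{kl}=\tau a_k\underline V_{kl}\,p^k_l .$$
The $k$th row sum of $X$ is at most $\tau a_k\mathcal I_k(p^k)=1$.

To bound the $l$th column sum, choose $V\in\mathcal V$ with $Vp^l=\mathcal I(p^l)$. Put $A=\operatorname{diag}(a)V$. Since $C(a)<1$, the inverse $G=(I-A)^{-1}$ exists and is nonnegative. By (10), we have $(I-A)p^k\ge\beta e_k$ for all $k$, with equality for $k=l$. Multiplication by $G$ yields
$$\beta G_{lk}\le p^k_l,\qquad\beta G_{ll}=1 .$$
Using $GA=G-I$, we obtain
$$\frac1\tau=\beta(G_{ll}-1)=\sum_k\beta G_{lk}A_{kl}\le\kappa\sum_kp^k_l\,a_k\underline V_{kl}.$$
So every column sum of $X$ is at least $1/\kappa=1-\epsilon$.

Next, take $z>0$ with $a\circ\mathcal I(z)=C(a)z$. Fix $k$, and let $t=\max_lp^k_l/z_l$. For $l\ne k$, (10) gives
$$p^k_l=a_l\mathcal I_l(p^k)\le t\,C(a)z_l<tz_l .$$
The maximum is therefore attained at $l=k$, which means that $p^k_l\le z_l/z_k$ for all $l$.

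Now let $\gamma\in\mathcal S$ be arbitrary. Choose $p>0$ with $\gamma\circ\mathcal I(p)\le p$, and put $y_l=p_l/z_l$. Then
$$[Xy]_k\le\frac{\tau a_k}{z_k}[\underline Vp]_k\le\frac{\tau a_k}{\gamma_k}\,y_k .$$
Multiplying over $k$ and applying Lemma 5 proves (9).

If $\kappa\le1+1/K$, then $\epsilon\le1/(K+1)$, and
$$\prod_{j=1}^K(1-j\epsilon)\ge\frac{K!}{(K+1)^K}=\prod_{j=1}^K\Big(1+\frac1j\Big)^{-j}>e^{-K}.$$
This proves 2).

For 3), apply (9) to equilibria of the systems (8). Their Nash products stay away from zero as $\eta\to0$, so Lemma 6 applies. ■

*Corollary 1:* For linear interference with fully indecomposable $D$, the unique equilibrium converges to the proportionally fair point as $\delta\to1$.

*Proof:* By (9) with $\epsilon=0$, we have $\Pi(a)\to\Pi^*$. The claim follows from Lemma 3 and the uniqueness of the maximizer. ■

## V. Counterexamples at the Threshold

We now show that the range of $\kappa$ in Theorem 2 is asymptotically optimal. A small example shows the mechanism.

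*Example 3:* Let $\mathcal I_1=\mathcal I_2=N(p_3,p_4,p_5)$ and $\mathcal I_3=\mathcal I_4=\mathcal I_5=p_1+p_2+N(p_3,p_4,p_5)$. The dependency matrix is fully indecomposable, and the boundary is
$$(1+\gamma_1+\gamma_2)\,N(\gamma_3,\gamma_4,\gamma_5)=1 .$$
The proportionally fair point has $\gamma_1=\gamma_2=1$ for every $\kappa$. By Lemma 4, an equilibrium requires $a_1=a_2$ and $a_1/(1+2a_1)=1/(1+2/\kappa)$, that is, $a_1=\kappa/(2-\kappa)$. So the equilibrium escapes to infinity as $\kappa\uparrow2$, and there is none for $\kappa\ge2$.

The equilibrium is lost once the uncertainty has cost a group the bargaining weight of one whole user. To achieve this with $\kappa\approx1+1/K$, we let small losses accumulate over the levels of a tree.

### A. Construction

Take a rooted tree of height $H\ge2$ in which every node of depth $j<H$ has $m_j\ge2$ children. Let $o$ be the root, and call a node *inner* if it is neither the root nor a leaf. Let $\ell_v$ be the number of leaves in the subtree of $v$, and put $L=\ell_o=\prod_jm_j$.

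Each node $v$ carries a group $U_v$ of $n_v$ users, where
$$n_o=L-1,\qquad n_v\ge\ell_v+1\ \text{ for inner }v,\qquad n_v=1\ \text{ for leaves}.$$
Let $P_v=\sum_{k\in U_v}p_k$. If $v$ is not a leaf, let $J_v=N\big((P_w)_w\big)$, where $w$ runs through the children of $v$. We define two systems by specifying $\mathcal I_k$ for $k\in U_v$.

| Node $v$ | Type I | Type II |
|---|---|---|
| root | $J_o$ | $P_o-p_k+J_o$ |
| inner | $P_v-p_k+J_v$ | $P_v-p_k+J_v$ |
| leaf | $P_o+J_o$ | $P_o$ |

Each group depends on its children, and the leaves depend on the root. So $D$ is irreducible. Both systems are $\kappa$-systems with $\underline V=D$, with finite sets $\mathcal V_k$, and with zero diagonal.

*Lemma 7:* For type I, $D$ is fully indecomposable. For type II, $\Pi^*=\infty$.

*Proof:* For type I, let $U_*$ be the set of all leaf users. In each of the following blocks (rows $\times$ columns), spread the indicated mass evenly over the nonzero entries of $D$.

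| Block | Mass |
|---|---|
| $U_v\times U_v$, $v$ inner | $n_v-\ell_v$ |
| $U_v\times U_w$, $v$ inner, $w$ a child of $v$ | $\ell_w$ |
| $U_o\times U_w$, $w$ of depth one | $(1-1/L)\ell_w$ |
| $U_*\times U_w$, $w$ of depth one | $\ell_w/L$ |
| $U_*\times U_o$ | $L-1$ |

The result is doubly stochastic with pattern $D$. A leaf row connects all columns of depth zero and one. A row of an inner group connects a column of that group to all columns of its children. So the bipartite graph is connected.

For type II, the $L$ leaf users depend on only $L-1$ powers. No row permutation gives $D$ a positive diagonal, so $\Pi^*=\infty$. ■

### B. Determination of All Equilibria

Define weights $\mu_v$ by $\mu_v=1$ at the leaves and
$$\mu_v=\Big(1+\frac{m_j-1}{\kappa}\Big)\mu_w$$
if $v$ has depth $j$ and $w$ is a child of $v$. Then $\mu_v\le\ell_v$. With $\epsilon=1-1/\kappa$, we have
$$\mu_o=L\prod_{j=0}^{H-1}\Big(1-\epsilon\Big(1-\frac1{m_j}\Big)\Big). \tag{11}$$

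*Lemma 8:* Let $\delta\in(0,1)$. The type I system has an equilibrium if and only if $\mu_o>L-1$, and then
$$a_k=\frac1{\mu_o-(L-1)}\quad\text{for }k\in U_o. \tag{12}$$
The type II system has an equilibrium if and only if $\mu_o<L-1$. Each system has at most one equilibrium.

*Proof:* We first describe the boundary of $\mathcal S$. For inner nodes, and for the root of type II, put
$$y_v=\sum_{k\in U_v}\frac{\gamma_k}{1+\gamma_k},\qquad\psi_v(\gamma)=\frac{y_v}{1-y_v}, \tag{13}$$
with $\psi_v=\infty$ if $y_v\ge1$. For the root of type I, put $\psi_o(\gamma)=1+\sum_{k\in U_o}\gamma_k$. Define $F_v(\gamma)=\gamma_k$ at a leaf with user $k$, and at every other node
$$F_v=\psi_v\cdot N\big((F_w)_w\big),$$
where $w$ runs through the children of $v$.

By Lemma 1, $C(\gamma)=1$ if and only if $p=\gamma\circ\mathcal I(p)$ has a positive solution. All leaves have the same interference, which we normalize to one. At a node covered by (13), the equations read
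$$p_k=\frac{\gamma_k}{1+\gamma_k}(P_v+J_v),\qquad k\in U_v .$$
Given $J_v>0$, they have a positive solution exactly if $y_v<1$, and then $P_v=\psi_vJ_v$. Solving upward from the leaves gives $P_v=F_v$ for all $v\ne o$. For both types, the resulting interference at the leaves is $\psi_oJ_o=F_o$. Hence $C(\gamma)=1$ if and only if $F_o(\gamma)=1$.

Next, put $r_v=1+(\tau-1)/\mu_v$. We claim that $a>0$ is an equilibrium if and only if

(i) the values $F_w(a)$ of siblings are equal;

(ii) $\psi_v(a^{[k]})=r_v\psi_v(a)<\infty$ for every non-leaf $v$ and every $k\in U_v$;

(iii) $r_oF_o(a)=1$.

Let $a$ be an equilibrium, so that all values $F_v(a^{[k]})$ are finite. As $k$ ranges over the users in the subtree of $v$, the value $F_o(a^{[k]})=1$ is a fixed strictly increasing function of $F_v(a^{[k]})$. So $F_v(a^{[k]})$ is the same for all these $k$. We show by induction from the leaves that
$$F_v(a^{[k]})=r_vF_v(a)\quad\text{for all }k\text{ in the subtree of }v. \tag{14}$$
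This is clear at a leaf. Suppose that it holds for the children $w$ of $v$, which all have the same $r_w$. By Lemma 4, their values $F_w(a)$ are equal, and (14) holds for the users in their subtrees. Since $F_v(a^{[k]})$ does not depend on $k$, it also holds for $k\in U_v$, and this is (ii). At the root, (14) gives (iii).

Conversely, (i) and (ii) imply (14) by the same induction, and then (iii) gives (3). This proves the claim.

It remains to solve these conditions. Condition (ii) at $v$ involves only the components of $a$ in $U_v$. Consider a node covered by (13), with $n=n_v\ge2$ users. For two of them, the equality $\psi_v(a^{[k]})=\psi_v(a^{[l]})<\infty$ reduces to
$$(a_k-a_l)(1-\tau a_ka_l)=0 .$$
If $\tau a_ka_l=1$, then $y_v\ge1$ at $a^{[k]}$, which is excluded. So all components in $U_v$ have a common value $s$. Substitution in (13) turns (ii) into
$$\mu_v=n\,\frac{1-(n-2)s-(n-1)\tau s^2}{1+s}. \tag{15}$$
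The numerator is positive exactly if $\psi_v(a^{[k]})<\infty$. On this range of $s>0$, the right side decreases strictly from $n$ to $0$. Thus (ii) has exactly one solution if $\mu_v<n_v$, and none otherwise. At inner nodes, $\mu_v\le\ell_v<n_v$ always holds. At the root of type II, the condition is $\mu_o<L-1$.

At the root of type I, (ii) says that $\mu_oa_k=1+\sum_{l\in U_o}a_l$ for all $k\in U_o$. This has a positive solution exactly if $\mu_o>L-1$, namely (12).

Once all $\psi_v(a)$ are fixed, (iii) and (i) determine unique positive values $F_v(a)$ from the root downward. At the leaves, these values are the remaining components of $a$. ■

### C. The Main Result

*Theorem 3:* For all sufficiently large $K$, there is a number
$$\kappa_K=1+\frac1K\Big(1+O\Big(\frac{\log\log K}{\log K}\Big)\Big)$$
for which the following $\kappa_K$-systems with $K$ users exist. All of them have finite uncertainty sets and no self-interference.

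1) A system with fully indecomposable $D$ that has no equilibrium for any $\delta\in(0,1)$.
2) For each $\theta>0$, a system with fully indecomposable $D$ such that, for every $\delta\in(0,1)$, there is exactly one equilibrium and all its agreements have efficiency below $\theta$.
3) A system with $\Pi^*=\infty$ that has exactly one equilibrium for every $\delta\in(0,1)$.

*Proof:* Let $m=\lceil\log K\rceil$, and let $H$ be the largest integer with $(H+2)m^H\le K$. Then $H\sim\log K/\log\log K$. Choose
$$m_0=\Big\lfloor\frac{K}{(H+2)m^{H-1}}\Big\rfloor\ge m,\qquad m_1=\dots=m_{H-1}=m .$$
This gives
$$(H+2)L\le K<(1+1/m)(H+2)L. \tag{16}$$
There are fewer than $L$ inner nodes. With $n_v=\ell_v+1$ at all of them, the construction therefore has at most $(H+2)L$ users. We enlarge one inner group to obtain exactly $K$ users.

Define $\kappa_K$ by
$$1-\frac1{\kappa_K}=\frac{m}{(m-1)H(L-1)}.$$
By (16), $K$ times the right side lies between $1$ and $\frac{m+1}{m-1}\cdot\frac{H+2}{H}\cdot\frac{L}{L-1}$. So $\kappa_K$ has the stated form. At $\kappa=\kappa_K$, (11) gives
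$$\mu_o\le L\,e^{-1/(L-1)}<L-1 .$$
Statements 1) and 3) now follow from Lemmas 7 and 8, applied to types I and II.

For 2), note that $\mu_o$ is continuous and strictly decreasing in $\kappa$, with $\mu_o=L$ at $\kappa=1$. So $\mu_o=L-1$ at some $\kappa_0\in(1,\kappa_K)$. Take the type I system with parameter $\kappa<\kappa_0$. It is a $\kappa_K$-system with exactly one equilibrium.

As $\kappa\uparrow\kappa_0$, the components (12) tend to infinity, and they do not depend on $\delta$. The agreements belong to $\mathcal S$, and $\underline V=D$ does not depend on $\kappa$. By Lemma 3, the Nash products of the agreements tend to zero, uniformly in $\delta$. On the other hand, $\Pi^*$ is at least its positive value at $\kappa_0$. Hence the efficiency is below $\theta$ once $\kappa$ is close enough to $\kappa_0$. ■

*Remark 1:* Statement 2) has no analog for convex comprehensive sets. On such a set, let $w\ge0$ be a nonzero supporting normal at $a^{[k]}$. Feasibility of $a^{[j]}$ gives $w_ja_j\le w_ka_k$ for all $j$, so $w_k>0$. Every feasible $\gamma$ then satisfies $\gamma_k\le(K-1+\tau)a_k=Ka_k/\delta$, and the efficiency is at least $\delta/K$. The unbounded loss arises only in the wider log-convex setting of [1].

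### D. Noise and a Sum-Power Constraint

Suppose that each receiver has noise power $\sigma^2>0$ and that $\|p\|_1\le P_{\max}$. Scaling $p$ up to full power helps every user. The feasible region is therefore the SIR region of (8) with $\eta=\sigma^2/P_{\max}$. By Lemma 6, equilibria now always exist, but the threshold for efficiency remains.

*Corollary 2:* Fix $\delta$, and measure efficiency within the power-constrained region. For a $\kappa$-system with $\kappa\le1+1/K$, every equilibrium agreement has efficiency greater than $1/(e\tau)$, for every $P_{\max}$. For the system in statement 1) of Theorem 3, the supremum of the efficiencies of all equilibrium agreements tends to zero as $P_{\max}\to\infty$.

*Proof:* The first claim is Theorem 2 applied to (8). If the second claim were false, there would be equilibria of (8) whose Nash products stay away from zero along a sequence $\eta\to0$. By Lemma 6, the noiseless system would then have an equilibrium. ■

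## VI. Conclusion

For irreducible linear interference, the combinatorial criteria of [1] also decide existence and uniqueness of the stationary equilibrium in random-proposer bargaining. When it is unique, this equilibrium tends to the proportionally fair point as the users become patient.

For worst-case interference, the amount of uncertainty matters in addition to the dependency matrix. Up to $\kappa=1+1/K$, full indecomposability guarantees an equilibrium, and the loss in geometric-mean SIR is less than a factor $e\tau$. At $\kappa=1+(1+o(1))/K$, both guarantees can fail, although the Nash bargaining solution is still unique.

The exact threshold for a given $K$ remains open. So does the corresponding question for other protocols and for log-convex interference functions that are not of the form (1).

## Appendix: Proof of Lemma 2

Consider a stationary subgame perfect equilibrium with expected payoff $u\ge0$. After a rejection, the expected payoff is $a=\delta u$. By backward induction within a round, a proposal that gives every responder $j$ more than $a_j$ is accepted with certainty. A proposal that gives some responder $j$ less than $a_j$ is never implemented.

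If agreement had probability zero, then $a=0$, and every proposal would be accepted. So agreement has positive probability, and $u>0$. Proposer $k$ can secure $a_k$ by making an unacceptable offer. Almost every agreement reached in equilibrium therefore dominates $a$, which gives $C(a)\le1$. If $C(a)=1$, strict monotonicity leaves $a$ as the only such agreement. Then $u=a$, which contradicts $\delta<1$. Hence $C(a)<1$.

Let $b_k>a_k$ be the unique value such that replacing $a_k$ by $b_k$ yields a boundary point. By offering slightly more than $a_j$ to each responder $j$, proposer $k$ can obtain a payoff arbitrarily close to $b_k$. It cannot obtain more than $b_k$, and it obtains $b_k$ only if this boundary point is proposed and accepted with probability one. So this is what happens in equilibrium. Consequently,
$$\frac{a_k}{\delta}=u_k=\frac{b_k+(K-1)a_k}{K}.$$
Thus $b_k=\tau a_k$, which is (3).

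Conversely, let $a>0$ satisfy (3). Let user $k$ always propose $a^{[k]}$ and accept exactly those offers that give it at least $a_k$. The expected payoff is $a/\delta$, and no deviation at a single decision is profitable. Against the strategies of the others, user $k$ can never receive more than $\tau a_k$ from a future proposal. Since $\delta<1$, the one-shot deviation principle applies, and the strategies are subgame perfect. ■
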